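# A Short Proof of the Error Bound for Data-Dependent Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features make data-dependent kernels usable on very large datasets. The supporting guarantee, due to Ionescu, Popa and Sminchisescu, bounds the error of the warped kernel by the error of the base kernel. We obtain this bound, with the same constant, from a one-line identity known in Kalman filtering. A scalar variance computation then gives the convergence rate, without matrix concentration and without logarithms. We also correct one hypothesis. The original statement bounds a random factor only in mean, while its proof takes that factor out of an expectation. The bound holds when the factor is bounded almost surely, and a two-point example shows that a bound on its mean does not suffice in general. Under the mean hypothesis we still prove the published rate whenever there are no more features than datapoints.

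## 1 Introduction

Kernel methods become expensive on large datasets because they work with an $N\times N$ Gram matrix. Random features [1] replace this matrix by a product of factors with $d\ll N$ columns. In semi-supervised learning one also wants the kernel to reflect the geometry of the data. The construction of [2] achieves this by warping a base kernel with a graph Laplacian, at the price of an $N\times N$ inversion.

Ionescu, Popa and Sminchisescu [3] combined the two ideas, so that only a $d\times d$ matrix is inverted. Their main theoretical result [3, Lemma 3] controls how much the warping amplifies the random feature error. Their appendix deduces a convergence rate from it.

In this paper we give short proofs of both results. The warped error is exactly the base error multiplied by one matrix on each side, and the constant $1+T+RT+R=(1+R)(1+T)$ of [3] comes from the norms of these two matrices.

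### 1.1 Related Work

The proof in [3, Appendix, (22)–(44)] splits the error into four terms. It treats them with a resolvent identity and two applications of the Sherman–Morrison–Woodbury formula, and bounds a remaining inverse by a determinantal inequality. The rate relies on the matrix Bernstein inequality, following [4]. We know of no later proof of this result.

The warping map has also been studied under other names. For an invertible warping matrix it is a parallel sum, and Anderson and Duffin [5, Theorem 28] bounded its change under positive semidefinite increments. It is also the covariance update of the Kalman filter. In that setting Kwiatkowski and Mandel [6, Lemma 4.4] obtained a similar bound, with larger constants, by telescoping through the Kalman gain. They then applied Cauchy–Schwarz and a Frobenius norm estimate, as we do in §3.2.

The identity on which our proof rests is not new. It appears in Del Moral and Horton [7, Lemma 2.2], who describe the difference formula for Riccati maps as well known. Second-moment and bounded-difference estimates for sampled Gram matrices are also standard [8, 9]. Our contribution is to apply the identity to the result of [3] and to examine the hypothesis that the result needs.

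### 1.2 Outline and Contributions

In §2 we fix notation and recall the claims of [3]. The new proof consists of Proposition 1 and Lemma 2 (§3.1) for the error bound, and Proposition 3 (§3.2) for the rate. It uses only elementary linear algebra and Cauchy–Schwarz.

The remaining sections concern the hypothesis as printed in [3], which the original argument does not cover. In §3.3 we show that it gives the error bound up to an additive term, and the published rate for $d\le N$. In §4 we show that it does not give the error bound itself, so some correction is necessary.

## 2 Kernels and Their Approximations

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are natural. Positive semidefinite (PSD) matrices are real and symmetric.

### 2.1 Random Fourier Features

Fix datapoints $x_1,\dots,x_N$ and a kernel $k(x,y)=\mathbb E\,\phi_\omega(x)\phi_\omega(y)$ with Gram matrix $K$. Draw $\omega_1,\dots,\omega_d$ independently, let $z_i=(\phi_{\omega_i}(x_1),\dots,\phi_{\omega_i}(x_N))^\top$, and set

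$$\Phi=\frac1{\sqrt d}\,(z_1,\dots,z_d),\qquad \widehat K=\Phi\Phi^\top=\frac1d\sum_{i=1}^d z_iz_i^\top . \tag{1}$$

Then $\mathbb E\widehat K=K$. For explicit rates we use the normalization

$$k(x,x)\le 1,\qquad \phi_\omega(x)^2\le 2. \tag{2}$$

Taking traces, (2) gives $\|K\|\le N$ and $\|\widehat K\|\le 2N$. It holds for the usual features $\sqrt2\cos(\omega^\top x+b)$, where the uniform phase $b$ is drawn along with $\omega$. The appendix of [3] omits the factor $\sqrt2$ but uses $\mathbb E\widehat K=K$. Condition (2) holds whether one restores this factor or halves the kernel.

### 2.2 Warped Kernels

Let $M$ be a fixed PSD matrix, for example a power of a graph Laplacian. For PSD $P$ define

$$F(P)=P-P(I+MP)^{-1}MP .$$

The data-dependent kernel of [2] is $\widetilde K=F(K)$, and its approximation in [3] is $\overline K=F(\widehat K)$. The following forms of $F$ are standard.

**Proposition 1** *If $P=ZZ^\top$, then $I+MP$ and $I+PM$ are invertible, and*

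$$F(P)=P(I+MP)^{-1}=Z(I+Z^\top MZ)^{-1}Z^\top=(I+PM)^{-1}P. \tag{3}$$

*In particular, $0\preceq F(P)\preceq P$.*

**Proof** Both matrices have the same determinant as $I+Z^\top MZ\succeq I$. The first equality follows from $I-(I+MP)^{-1}MP=(I+MP)^{-1}$, the second from $Z^\top(I+MP)=(I+Z^\top MZ)Z^\top$, and the third by transposing the second. The last claim holds because $0\preceq(I+Z^\top MZ)^{-1}\preceq I$. ∎

With $Z=\Phi$, this is the efficient formula of [3, Proposition 2].

We write

$$\delta=\|\widehat K-K\|,\qquad \rho=\|\widehat KM(I+\widehat KM)^{-1}\|,$$

and let $T$ be any constant with $\|(I+MK)^{-1}MK\|\le T$. This last norm is not random. The error bound of [3, Lemma 3] is

$$\mathbb E\|\overline K-\widetilde K\|\le(1+T+RT+R)\,\mathbb E\delta, \tag{4}$$

and the rate of [3, Appendix, Proposition 3] is

$$\mathbb E\|\overline K-\widetilde K\|\le(1+T+RT+R)\left(\sqrt{\frac{3N^2\log N}{d}}+\frac{2N\log N}{d}\right). \tag{5}$$

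In (5) one must take $N\ge2$, since the right side vanishes for $N=1$.

Here $R$ is a bound on $\rho$, and the printed hypothesis is $\mathbb E\rho\le R$. However, the proof in [3] works draw by draw and takes expectations only in its last step. That step needs

$$\mathbb E[\rho\,\delta]\le R\,\mathbb E\delta. \tag{6}$$

Condition (6) holds if $\rho\le R$ almost surely. It does not follow from $\mathbb E\rho\le R$, because $\rho$ and $\delta$ depend on the same features.

## 3 Approximation Guarantees for the Warped Kernel

In this section we prove the error bound (§3.1) and the rate (§3.2), and then turn to the printed hypothesis (§3.3).

### 3.1 The Error Bound

**Lemma 2** *For every draw of the features,*

$$\|\overline K-\widetilde K\|\le(1+\rho)(1+T)\,\delta. \tag{7}$$

*Hence (4) holds whenever $\rho\le R$ almost surely, and more generally under (6).*

**Proof** By (3), $(I+\widehat KM)\overline K=\widehat K$ and $\widetilde K(I+MK)=K$. Therefore

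$$(I+\widehat KM)(\overline K-\widetilde K)(I+MK)=\widehat K(I+MK)-(I+\widehat KM)K=\widehat K-K. \tag{8}$$

The two outer factors on the left have inverses $I-\widehat KM(I+\widehat KM)^{-1}$ and $I-(I+MK)^{-1}MK$, of norms at most $1+\rho$ and $1+T$. This gives (7), and taking expectations gives (4). ∎

An almost sure bound on $\rho$ is always available under (2). By (3), the matrices defining $\rho$ and $T$ are $\overline KM$ and $M\widetilde K$. Since $\|\overline K\|\le\|\widehat K\|$ and $\|\widetilde K\|\le\|K\|$, we may take

$$R=2N\|M\|,\qquad T=N\|M\| \tag{9}$$

for every $d$. This replaces the determinantal estimate of [3].

### 3.2 The Convergence Rate

**Proposition 3** *Assume (2). If $\rho\le R$ almost surely, or if (6) holds, or if $(\mathbb E\rho^2)^{1/2}\le R$, then*

$$\mathbb E\|\overline K-\widetilde K\|\le(1+R)(1+T)\,N\sqrt{2/d}. \tag{10}$$

*In particular, (5) holds for all $N\ge2$ and $d\ge1$.*

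**Proof** Each entry of $\widehat K$ is an average of $d$ independent variables with second moment $\mathbb E\,\phi_\omega(x)^2\phi_\omega(y)^2\le2k(y,y)\le2$. Its variance is thus at most $2/d$, and

$$(\mathbb E\delta)^2\le\mathbb E\delta^2\le\mathbb E\|\widehat K-K\|_F^2\le 2N^2/d. \tag{11}$$

Each of the three hypotheses now gives $\mathbb E[\rho\delta]\le RN\sqrt{2/d}$, the last by Cauchy–Schwarz. Taking expectations in (7) proves (10). This implies (5) because $2<3\log2$. ∎

Together with (9), this shows that $\mathbb E\|\overline K-\widetilde K\|=O(d^{-1/2})$ for every fixed dataset and every PSD matrix $M$.

### 3.3 Bounds Under the Mean Hypothesis

When only $\mathbb E\rho\le R$ is known, we separate $\rho$ from $\delta$ by truncation. We use McDiarmid's inequality [10]: if a function $f$ of $d$ independent variables changes by at most $c$ when any one of them is changed, then $\mathbb P(f>\mathbb Ef+s)\le\exp(-2s^2/(dc^2))$ for all $s>0$.

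**Proposition 4** *Assume (2) and $\mathbb E\rho\le R$, and let $s=N\sqrt{\max(1,\log d)/d}$. Then*

$$\mathbb E\|\overline K-\widetilde K\|\le(1+R)(1+T)(\mathbb E\delta+s). \tag{12}$$

*For $N\ge2$, the rate (5) holds as written when $d\le N$, and with $\log d$ in place of $\log N$ when $d>N$.*

**Proof** PSD matrices satisfy $\|P-Q\|\le\max(\|P\|,\|Q\|)$, since $-Q\preceq P-Q\preceq P$. By Proposition 1 it follows that

$$\|\overline K-\widetilde K\|\le\max(\|\widehat K\|,\|K\|)\le\delta+N.$$

Put $t=\mathbb E\delta+s$. Using this bound when $\delta>t$, and (7) otherwise, we get

$$\|\overline K-\widetilde K\|\le(1+T)(\delta+\rho t)+N\,\mathbf 1_{\{\delta>t\}}. \tag{13}$$

Replacing $z_i$ by $z_i'$ changes $\delta$ by at most $\|z_iz_i^\top-z_i'z_i'^\top\|/d\le2N/d$. McDiarmid's inequality therefore gives

$$N\,\mathbb P(\delta>t)\le Ne^{-ds^2/(2N^2)}\le N/\sqrt d\le s.$$

So the right side of (13) has mean at most $(1+T)(\mathbb E\delta+Rt)+s\le(1+T)(1+R)t$. This is (12).

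For the rate, let $n=\max(N,d)\ge2$ and $\ell=\log n$. By (11), (12) and $d\le e^\ell$, it suffices to check that

$$\sqrt2+\sqrt{\max(1,\ell)}\le\sqrt{3\ell}+2\ell e^{-\ell/2}.$$

For $n=2$ the two sides are $2.414\ldots$ and $2.422\ldots$. For $1\le\ell\le4$ we have $(\sqrt3-1)\sqrt\ell>0.7$ and $2\ell e^{-\ell/2}\ge8e^{-2}>1$. For $\ell\ge4$ we have $(\sqrt3-1)\sqrt\ell>\sqrt2$. ∎

The range $d\le N$ includes every case in which the method of [3] reduces the size of the matrix to be inverted.

## 4 A Two-Point Dataset

We now show that $\mathbb E\rho\le R$ does not imply (4), even for a Gaussian kernel and a graph Laplacian. On the real line, take Hartley's real form [11] of the Fourier basis,

$$\phi_\omega(x)=\cos\omega x+\sin\omega x,\qquad\omega\sim\mathcal N(0,1).$$

Since $\phi_\omega(x)\phi_\omega(y)=\cos\omega(x-y)+\sin\omega(x+y)$, these features represent $k(x,y)=e^{-(x-y)^2/2}$. They satisfy (2) and belong to the setting of [3, §2.1], in which (4) is stated.

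Let $x_1=\varepsilon$ and $x_2=-\varepsilon$. Let $L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ be the normalized Laplacian of the edge joining them, and set $M=\frac m2L$ with $m=\varepsilon^{-3/2}$.

**Proposition 5** *Fix any $d\ge1$, and take $R=\mathbb E\rho$ and $T=\|(I+MK)^{-1}MK\|$. Then*

$$\liminf_{\varepsilon\to0^+}\ \frac{\mathbb E\|\overline K-\widetilde K\|}{(1+R)(1+T)\,\mathbb E\delta}\ \ge\ \frac\pi2>1 .$$

**Proof** In the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$ we have $M=\operatorname{diag}(0,m)$ and $z_i=\sqrt2(\cos\varepsilon\omega_i,\sin\varepsilon\omega_i)^\top$. Thus

$$\widehat K=\begin{pmatrix}2-v&u\\u&v\end{pmatrix},\qquad u=\frac1d\sum_i\sin2\varepsilon\omega_i,\qquad v=\frac2d\sum_i\sin^2\varepsilon\omega_i,$$

and $K=\operatorname{diag}(2-\bar v,\bar v)$ with $\bar v=\mathbb Ev\le2\varepsilon^2$. From $(\widehat KM)^2=mv\,\widehat KM$ we obtain

$$\widehat KM(I+\widehat KM)^{-1}=\frac{\widehat KM}{1+mv},\qquad\overline K=\widehat K-\frac{\widehat KM\widehat K}{1+mv}.$$

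Hence $\delta\le|u|+|v-\bar v|$, $\ \rho\le m(|u|+v)$ and $T\le m\bar v\le2\sqrt\varepsilon$.

Let $g=\frac2d\sum_i\omega_i$. As $\varepsilon\to0$ we have $u/\varepsilon\to g$ and $mv\to0$ for every draw. Since $|u|/\varepsilon\le\frac2d\sum_i|\omega_i|$, dominated convergence gives $\mathbb E|u|=(1+o(1))\,\varepsilon\,\mathbb E|g|$. As $m\varepsilon\to\infty$, it follows that

$$(1+R)(1+T)\,\mathbb E\delta\le(1+o(1))\,m\varepsilon^2(\mathbb E|g|)^2 .$$

On the other hand $\widetilde K_{11}=2-\bar v$, so Fatou's lemma gives

$$\mathbb E\|\overline K-\widetilde K\|\ge\mathbb E(\widetilde K-\overline K)_{11}=\mathbb E\,\frac{mu^2}{1+mv}\ge(1-o(1))\,m\varepsilon^2\,\mathbb Eg^2 .$$

Finally, $g$ is a centered Gaussian, so $\mathbb Eg^2/(\mathbb E|g|)^2=\pi/2$. ∎

No absolute constant factor repairs the statement. Let $\omega$ be standard normal with probability $q$ and zero otherwise, which corresponds to the kernel $1-q+qe^{-(x-y)^2/2}$. The same proof applies, and Cauchy–Schwarz gives $\mathbb Eg^2/(\mathbb E|g|)^2\ge1/\mathbb P(g\ne0)\ge1/(dq)$, which is unbounded as $q\to0$.

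## 5 Conclusions

The error bound of [3] follows from the single identity (8), with its original constant and under the condition (6) that the original proof also needs. An entrywise variance computation gives the rate in a sharper form.

If the random factor is bounded only in mean, the error bound is false in general, but the published rate remains valid for $d\le N$. We leave two questions open under that hypothesis: whether (5) holds unchanged for $d>N$, and whether (4) holds for the special case of features with a uniform random phase, which are used in the appendix of [3] and are not covered by our example.
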